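# A short proof of strong NP-hardness for the second stage of Γ-robust project scheduling

Claude

*Autonomous unpublished manuscript*

*Keywords:* Robust project scheduling; Budgeted uncertainty; Two-stage robust optimization; Computational complexity; Vertex cover

**Abstract.** We consider two-stage project scheduling with uncertain task durations and a budget $\Gamma$ on the delays. The second stage problem asks for the worst-case cost of repairing a given baseline schedule. Koster, Segschneider and Ventsch (2024) proved that this problem is strongly NP-hard.

We give a shorter proof by a reduction from Vertex Cover. In the constructed instances, every non-dummy task has estimated duration, maximal delay and deviation penalties equal to one. The repair cost then has a closed form, from which both directions of the reduction can be read off. The same instances show that computing the optimal value of the complete two-stage problem is strongly NP-hard.

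## 1. Introduction

In the project scheduling problem (PSP), finish times are assigned to tasks subject to precedence constraints. For known durations and without resource constraints, the critical path method of Kelley and Walker (1959) solves the problem. In practice, finish times are often promised before the durations are known, and changing them later is costly.

Koster et al. (2024) model this situation in two stages. A baseline schedule is fixed first. Then a scenario from a budgeted uncertainty set (Bertsimas and Sim, 2004) is revealed, and the schedule is repaired at a cost that is linear in the earliness and the lateness of each task. Their Theorem 1 states that finding the most expensive scenario for a given baseline schedule is strongly NP-hard.

The contribution of this paper is a simpler proof of that theorem. We choose instances in which finishing early never helps, so that the repair cost can be written down explicitly for every scenario, including the fractional ones. The only external result we use is the NP-completeness of Vertex Cover. The proof also shows that the problem stays hard when all durations, maximal delays and penalties of the non-dummy tasks equal one. As a corollary, computing the optimal value of the complete two-stage problem is strongly NP-hard.

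Section 2 reviews related work and the origin of the ideas we use. Section 3 defines the problem, proves the theorem, compares the two proofs and derives the corollary. Section 4 concludes.

## 2. Literature review

The two-stage model is a robust counterpart of the stochastic model of Zhu et al. (2007). If only the makespan is of interest, a worst-case scenario under budgeted uncertainty can be found in polynomial time by dynamic programming; see Bruni et al. (2017) and Bold and Goerigk (2021).

Hardness is known for several neighboring models. Minoux (2011) treats general two-stage linear programs with uncertain right-hand sides. Wu et al. (2026) reduce from maximum coverage to show that maximizing the makespan is NP-hard when one unit of budget delays a whole group of tasks. Rodríguez-Ballesteros et al. (2026) prove NP-hardness of an adversarial problem in which the costs of time slots are uncertain. These results concern other models and are not used here.

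The closest work is the proof of Koster et al. (2024), which is the only earlier proof of the theorem known to us. It reduces from Exact Cover by 3-Sets, and its authors credit Holzhauser et al. (2016) as their inspiration. We keep its central idea: the budget selects a cover, and delays propagate to the tasks that represent the covered objects. Representing a graph by one task per vertex and one task per edge, with each edge preceded by its endpoints, is a classical device in scheduling; see Lenstra and Rinnooy Kan (1978). What we add is the choice of uniform data and the resulting closed form (4), which replaces the separate arguments for the two directions.

## 3. The Γ-robust two-stage problem

We use the model and notation of Koster et al. (2024). A project is a directed acyclic graph $G=(V,A)$ with $n$ tasks, a dummy source $v_0$ and a dummy sink $v_{n+1}$. Each $v\in V$ has the following nonnegative data:

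- an estimated duration $t_v$ and a maximal delay $u_v$, both zero for the dummy tasks;
- a cost $c_v$ per time unit of its baseline finish time $F_v$, also zero for the dummy tasks;
- penalties $d_v^+$ and $d_v^-$ per time unit of finishing after and before $F_v$, respectively.

A scenario is an element of

$$\mathcal U_\Gamma=\{\xi\in[0,1]^V:\ \|\xi\|_1\le\Gamma\},$$

and in scenario $\xi$ task $v$ takes $t_v+u_v\xi_v$ time units. With $y_v^+$ and $y_v^-$ denoting the lateness and earliness of $v$, the cost of repairing the baseline schedule $F$ is

$$
\begin{aligned}
f(\xi,F)=\min_{y^+,\,y^-\ge 0}\ &\sum_{v\in V}\big(d_v^+y_v^++d_v^-y_v^-\big)\\
\text{s.t. }\ &F_w+y_w^+-y_w^-\ \ge\ F_v+y_v^+-y_v^-+t_w+u_w\xi_w\qquad\forall\,(v,w)\in A,\\
&y_{v_0}^+=y_{v_0}^-=0.
\end{aligned}\tag{1}
$$

The *second stage problem*, whose input includes $F$ and $\Gamma$, is

$$\max_{\xi\in\mathcal U_\Gamma}f(\xi,F),\tag{2}$$

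and the *complete problem* is

$$\min_{F\ge0}\Big\{c^TF+\max_{\xi\in\mathcal U_\Gamma}f(\xi,F)\Big\}.\tag{3}$$

### 3.1. The second stage problem

**Theorem 1.** *The second stage problem (2) is strongly NP-hard. This holds even if $t_v=u_v=d_v^+=d_v^-=1$ for all non-dummy tasks, the dummy tasks have no penalties, and $F$ is the earliest schedule for the estimated durations.*

**Proof.** We reduce from Vertex Cover, which is NP-complete (Garey and Johnson, 1979, Problem GT1).

INSTANCE: A graph $H=(N,E)$ and a positive integer $k\le|N|$.

QUESTION: Is there a set of at most $k$ vertices that contains an endpoint of every edge?

We may assume that $H$ has no isolated vertices. The non-dummy tasks are the elements of $N\cup E$, with the data given in the theorem, and $\Gamma=k$. The arcs are

$$v_0\to i\to e\to v_{n+1}\qquad\text{for all } e\in E \text{ and } i\in e,$$

see Fig. 1. The earliest schedule is $F_{v_0}=0$, $F_i=1$ for $i\in N$, and $F_e=F_{v_{n+1}}=2$ for $e\in E$. The instance has linear size, and all its numbers are at most $n=|N|+|E|$.

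Fix $\xi\in\mathcal U_\Gamma$ and write $z=y^+-y^-$. Since $F_w=F_v+t_w$ on every arc $(v,w)$, the precedence constraints in (1) read

$$z_i\ge\xi_i,\qquad z_e\ge z_i+\xi_e,\qquad z_{v_{n+1}}\ge z_e\qquad(e\in E,\ i\in e).$$

As $y^+\ge z$, every feasible solution satisfies

$$y_i^+\ge\xi_i\quad(i\in N),\qquad y_e^+\ge\xi_e+\max\{\xi_i,\xi_j\}\quad(e=\{i,j\}\in E).$$

Taking equality in all these bounds, with $y^-=0$ and $y^+_{v_{n+1}}=2$, gives a feasible solution, which is therefore optimal. Hence

$$f(\xi,F)=\sum_{v\in N\cup E}\xi_v\;+\sum_{\{i,j\}\in E}\max\{\xi_i,\xi_j\}.\tag{4}$$

The first sum is at most $k$, and each maximum is at most $1$. So if $f(\xi,F)\ge k+|E|$, then every maximum equals $1$, and $\{i\in N:\xi_i=1\}$ is a vertex cover. It has at most $k$ elements because $\|\xi\|_1\le k$. Conversely, a vertex cover of size at most $k$ can be enlarged to one of size exactly $k$, whose incidence vector $\xi\in\mathcal U_\Gamma$ has $f(\xi,F)=k+|E|$.

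Thus the optimal value of (2) is at least $k+|E|$ if and only if $H$ has a vertex cover of size at most $k$. ∎

```
            i
          ↗   ↘
         /     {i,j}
        /     ↗     ↘
    v_0 ──→ j        v_{n+1}
        \     ↘     ↗
         \     {j,l}
          ↘   ↗
            l

F:   0      1    2      2
```

**Fig. 1.** The project for the path with vertices $i,j,l$. For $k=1$, delaying the cover $\{j\}$ costs $3=k+|E|$, whereas delaying $i$ costs only $2$.

The theorem does not depend on the variant of the uncertainty set. The proof applies unchanged to binary scenarios. Koster et al. also work with signed scenarios $\xi\in[-1,1]^V$, $\|\xi\|_1\le\Gamma$, in their reformulations. These give the same optimal value in (2): replacing each $\xi_v$ by $|\xi_v|$ preserves the budget and can only shrink the feasible set of (1).

### 3.2. Comparison with the original proof

The reduction of Koster et al. (2024) has three layers of non-dummy tasks: a root task, the 3-sets, and the $3q$ elements. Moving the root forward carries a penalty of $3q$ per time unit. In one direction, the proof constructs a scenario and a repair from an exact cover. It then shows that this repair is optimal by weighing an early root against late elements. In the other direction, it constructs a second repair, compares it with an optimal one and extracts the cover.

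In the proof above, the first layer is attached directly to the source, which cannot move. This removes the root task, the large penalty and the trade-off between earliness and lateness. Program (1) is solved once for all scenarios, and both directions follow by inspecting (4).

### 3.3. The complete problem

Hardness of (2) does not by itself imply hardness of (3), since the given baseline schedule need not be optimal. In our instances, it is optimal for unit costs.

**Corollary 2.** *Computing the optimal value of the complete problem (3) is strongly NP-hard, even if $c_v=t_v=u_v=d_v^+=d_v^-=1$ for all non-dummy tasks and the dummy tasks have no costs or penalties.*

**Proof.** Take the instance and the schedule $F$ from Theorem 1, and set $c_v=1$ for $v\in N\cup E$. Let $F'\ge0$ be any baseline schedule and $\xi$ any scenario. Let $(y^+,y^-)$ be optimal for $f(\xi,F')$, and put $S=F'+y^+-y^-$. Since $S_{v_0}=F'_{v_0}\ge0$, the constraints of (1) give

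$$S_i\ge1+\xi_i\quad(i\in N),\qquad S_e\ge2+\xi_e+\max\{\xi_i,\xi_j\}\quad(e=\{i,j\}\in E).$$

Summing these bounds and using (4), we obtain

$$c^TF'+f(\xi,F')=\sum_{v\in N\cup E}\big(F'_v+y_v^++y_v^-\big)\ \ge\sum_{v\in N\cup E}S_v\ \ge\ c^TF+f(\xi,F).$$

Maximizing over $\xi$ shows that $F$ is optimal for (3). The optimal value of (3) thus exceeds that of (2) by exactly $c^TF=|N|+2|E|$, and the claim follows from the proof of Theorem 1. ∎

## 4. Conclusion

We have given a short proof that the second stage of Γ-robust project scheduling is strongly NP-hard. Two layers of tasks with unit data suffice, because the repair cost then counts the delayed tasks and the edges they cover. The same instances show that the optimal value of the complete problem is hard to compute.

Corollary 2 concerns only that value, as an optimal baseline schedule is known in advance for our instances. A natural next question is how hard it is to find an optimal baseline schedule when lateness is strictly more expensive than planning late, that is, when $d_v^+>c_v$.
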